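\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtcolorbox{resultbox}[1]{colback=gray!10!white,colframe=gray!75!black,fonttitle=\bfseries,title={#1},boxrule=0.5pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Success Conditioning without Linearization:\\ The Trust Region in Which Imitating Success Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Success conditioning replaces a policy by the distribution of its actions on successful episodes. Russo (2026) proved that this update maximizes a \emph{first-order approximation} of the success probability over a $\chi^2$ trust region. We remove the approximation. In episodic Markov decision processes with stochastic transitions and unbounded horizon, success conditioning is the unique maximizer of the \emph{true} success probability over a $\chi^2$ ball of trajectory distributions, measured under success-conditioned dynamics. The radius of the ball equals the true relative improvement. Russo's theorem and ours are the two ends of one family of results. The new geometry is necessary: statewise trust regions fail at horizon two, and no other $f$-divergence or reference dynamics works. We also compare success conditioning with every policy in the ordinary trajectory $\chi^2$ ball. A policy at divergence $r$ from the behavior policy gains at most $\sqrt{\kappa r\Delta}$, where $\Delta$ is the gain from success conditioning. The constant $\kappa\approx1.204$ is independent of the horizon and is best possible. It is one quarter of the critical parameter of the Gelfand equation in dimension four.
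\end{abstract}

\section{Introduction}
A simple way to improve a policy is to run it, keep the episodes that succeed, and train on those. This update, called success conditioning, underlies rejection-sampling fine-tuning of language models \citep{zelikman} and is closely related to return-conditioned control \citep{chen}.

\citet{russo} identified an optimization problem that the update solves. The success-conditioned policy $\pi_+$ maximizes the linearization of the success probability at the behavior policy $\pi_0$, subject to a bound on a weighted sum of statewise $\chi^2$ divergences. At the optimum, the linearized relative gain, the policy change, and a quantity called action-influence all coincide.

That theorem ranks policies by a surrogate. Success conditioning has no step size, so nothing keeps it where the surrogate is accurate. In Example~\ref{ex:failure}, with two decisions, $\pi_+$ succeeds with probability near zero while another policy in the same trust region succeeds with probability near one. We therefore ask: \emph{among which policies does success conditioning have the highest actual probability of success?}

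\subsection{Our Contribution}
Write $\rho(\pi)$ for the success probability of a policy and $P_\pi$ for its trajectory distribution.

\begin{resultbox}{Optimality for the True Objective (Theorem~\ref{thm:main})}
Success conditioning maximizes $\rho$ itself, among all history-dependent policies, over a trajectory-level $\chi^2$ ball measured under success-conditioned dynamics. The true relative improvement, the divergence of $\pi_+$ from $\pi_0$, and the compounded action-influence are equal.
\end{resultbox}

\begin{resultbox}{A Sharp Guarantee for the Ordinary Trust Region (Theorem~\ref{thm:sharp})}
For every policy $\pi$ at finite divergence and every horizon,
\[
\big(\rho(\pi)-\rho(\pi_0)\big)^2\le\kappa\,\chi^2(P_\pi\|P_{\pi_0})\,\big(\rho(\pi_+)-\rho(\pi_0)\big).
\]
We determine the smallest valid constant, $\kappa\approx1.204$.
\end{resultbox}

The first result rests on a change of measure that turns $\rho$ into an inner product. Proposition~\ref{prop:family} extends it to a family that contains the theorem of \citet{russo}, and Proposition~\ref{prop:rigid} shows that its divergence and its dynamics are both forced. The second result concerns a neighborhood of $\pi_0$ that does not depend on the reward. We prove it through a sharp martingale inequality.

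\paragraph{Outline of the paper.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:failure} shows how statewise trust regions fail and defines their replacement. Section~\ref{sec:exact} gives the exact characterization, and Section~\ref{sec:ordinary} treats the ordinary trust region. Sections~\ref{sec:lit} and~\ref{sec:limits} discuss earlier work and limitations. Proofs are in the appendix.

\section{Markov Decision Process Formulation}\label{sec:model}
We use the model of \citet{russo}. States and actions are countable. An episode starts at a non-terminal state $S_1\sim\mu$, moves according to $S_{t+1}\sim P(\cdot|S_t,A_t)$, and stops at the first time $T$ that it enters a terminal state. Each terminal state is a success or a failure, and $R\in\{0,1\}$ indicates that a success is reached. The behavior policy $\pi_0$ is Markov, terminates almost surely, and has positive success probability from every non-terminal state. We do not assume that $T$ is bounded. Returns in $[0,1]$ are covered by drawing a final Bernoulli label, as in \citet[Section~7.1]{russo}.

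A competing policy $\pi$ may depend on the history $H_t=(S_1,A_1,\dots,S_t)$. It need not terminate, and an infinite episode counts as a failure. We discard actions to which $\pi_0$ gives probability zero, since using one incurs infinite $\chi^2$ divergence.

\paragraph{Success conditioning.}
Let $V(s)$ be the success probability of $\pi_0$ from $s$, so that $V=R$ at terminal states. Let $Q(s,a)=\sum_{s'}P(s'|s,a)V(s')$. By Bayes' rule, the success-conditioned policy is
\[
\pi_+(a|s)=\pi_0(a|s)\,Q(s,a)/V(s).
\]

\subsection{Some Notation}
\begin{itemize}
\item $\rho(\pi)=P_\pi(R=1)$, $\rho_0=\rho(\pi_0)$, and $\Delta=\rho(\pi_+)-\rho_0$.
\item $P_0=P_{\pi_0}$. Expectations under $P_0$ and $P_0(\cdot\,|R=1)$ are $\E_0$ and $\E^+$. The expected numbers of visits to a non-terminal state $s$ under these laws are $d_0(s)$ and $d_0^+(s)$.
\item Advantages: $A(s,a)=Q(s,a)-V(s)$ and $A(S_t,\pi)=\sum_a\pi(a|H_t)A(S_t,a)$.
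\item $\chi^2(p\|q)=\E_q[(dp/dq-1)^2]$ if $p\ll q$, and $\infty$ otherwise.
\item One-step policy change: $c_t^\pi=\chi^2(\pi(\cdot|H_t)\|\pi_0(\cdot|S_t))$.
\item Action-influence: $\I(s)=\sum_a\pi_0(a|s)A(s,a)^2/V(s)^2$. Thus $c_t^{\pi_+}=\I(S_t)$.
\item Likelihood ratios: $r_t^\pi=\pi(A_t|H_t)/\pi_0(A_t|S_t)$ for $t<T$, and $r^\pi_t=1$ for $t\ge T$. We put $W_t^\pi=\prod_{j\le t}r_j^\pi$ and $W_0^\pi=1$. On these ratios a superscript $+$ stands for $\pi_+$.
\end{itemize}

\section{Conditioned Dynamics and the Failure of Statewise Trust Regions}\label{sec:failure}
\subsection{The Failure of Statewise Trust Regions}
Proposition~4.1 of \citet{russo} states that $\pi_+$ solves
\begin{equation}\label{eq:russo}
\max_\pi\ L(\pi):=\sum_s d_0(s)A(s,\pi)
\quad\text{s.t.}\quad
\sum_s d_0^+(s)\,\chi^2(\pi(\cdot|s)\|\pi_0(\cdot|s))\le\sum_s d_0^+(s)\,\I(s).
\end{equation}
The statement becomes false if $L$ is replaced by $\rho$.

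\begin{example}\label{ex:failure}
Let $\varepsilon=1/n$. At the initial state, $\pi_0$ chooses uniformly between two actions. The first ends the episode and succeeds with probability $\varepsilon$. The second leads to a state where $\pi_0$ chooses uniformly among $n^2$ final actions, one of which succeeds while the others fail.

The initial $Q$-values are $\varepsilon$ and $\varepsilon^2$, so $\pi_+$ chooses the two actions with probabilities $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$. At the second state it always picks the winning action. Let $\pi'$ exchange the two initial probabilities and otherwise agree with $\pi_+$. Then
\[
\rho(\pi_+)=\frac{2\varepsilon}{1+\varepsilon}\le2\varepsilon,
\qquad
\rho(\pi')=\frac{1+\varepsilon^2}{1+\varepsilon}\ge1-\varepsilon .
\]
\end{example}

At each state, $\pi'$ and $\pi_+$ are equally far from $\pi_0$ in every divergence that is invariant under relabeling actions. \textbf{Any statewise trust region built from such a divergence contains $\pi'$ whenever it contains $\pi_+$}, whatever its weights and radius. The surrogate also misjudges the gain. The second state alone contributes $(1-\varepsilon^2)/2$ to $L(\pi_+)$, although $\Delta\le2\varepsilon$.

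The two policies make the same large change at the second state, but $\pi'$ goes there much more often. A divergence between trajectory distributions accounts for this. It remains to choose the dynamics under which the trajectories are compared.

\subsection{Success-Conditioned Dynamics}
Conditioning on success changes the distribution of transitions as well as that of actions. We isolate the change in the transitions.

\begin{definition}
The \emph{success-conditioned dynamics} are
\[
\mu^+(s)=\frac{\mu(s)V(s)}{\rho_0},\qquad
P^+(s'|s,a)=\frac{P(s'|s,a)V(s')}{Q(s,a)} .
\]
If $Q(s,a)=0$, the action fails immediately, and we set $P^+(\cdot|s,a)=P(\cdot|s,a)$. Let $\nu_\pi$ be the trajectory distribution of $\pi$ under $(\mu^+,P^+)$, with $\nu_0=\nu_{\pi_0}$ and $\nu_+=\nu_{\pi_+}$. The \emph{policy change} of $\pi$ and the \emph{compounded action-influence} are
\[
\D(\pi)=\chi^2(\nu_\pi\|\nu_0),\qquad
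\Gamma=\E^+\Big[\sum_{t<T}W^+_{t-1}\,\I(S_t)\Big].
\]
\end{definition}

These are the dynamics seen in the training data: $\nu_+=P_0(\cdot\,|R=1)$ by Lemma~\ref{lem:factor}. In language generation, transitions are deterministic apart from the final label. There $\D(\pi)$ is the usual $\chi^2$ divergence between distributions of completions, averaged over the prompts of successful episodes.

\section{Success Conditioning as Exact Trust Region Optimization}\label{sec:exact}
\subsection{The Optimization Problem}
Consider the problem
\begin{equation}\label{eq:exact}
\max_\pi\ \rho(\pi)\quad\text{s.t.}\quad\D(\pi)\le\Gamma .
\end{equation}
Its objective is the success probability in the real environment. The conditioned dynamics enter only through the constraint.

\begin{theorem}\label{thm:main}
The success-conditioned policy solves \eqref{eq:exact}, and every solution agrees with $\pi_+$ at all histories that $\pi_+$ reaches. Moreover:
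\begin{enumerate}
\item[(a)] The true relative improvement satisfies
\[
\frac{\rho(\pi_+)-\rho_0}{\rho_0}=\D(\pi_+)=\Gamma .
\]
\item[(b)] If $\D(\pi)<\infty$, then
\begin{equation}\label{eq:gap}
\frac{\rho(\pi_+)-\rho(\pi)}{\rho_0}
=\frac{\Gamma-\D(\pi)}2+\frac12\,\E_{\nu_0}\Big[\Big(\frac{d\nu_\pi}{d\nu_0}-\frac{d\nu_+}{d\nu_0}\Big)^2\Big].
\end{equation}
\item[(c)] For every $r\ge0$, $\sup\{\rho(\pi):\D(\pi)\le r\}\le\rho_0(1+\sqrt{r\Gamma})$. For $r=\lambda^2\Gamma$ with $\lambda\in[0,1]$, the bound is attained by following $\pi_+$ for the whole episode with probability $\lambda$, and $\pi_0$ otherwise.
\end{enumerate}
\end{theorem}

The proof shows that $\rho(\pi)/\rho_0$ is the inner product of $d\nu_\pi/d\nu_0$ and $d\nu_+/d\nu_0$ in $L^2(\nu_0)$. Part (b) also applies to restricted policy classes, including those that exclude $\pi_+$. Within any class, maximizing $\rho(\pi)-\frac{\rho_0}{2}\D(\pi)$ is equivalent to a least-squares fit of the likelihood ratio of $\pi_+$.

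In Example~\ref{ex:failure}, $\Gamma=4/(1+\varepsilon)^2-1<3$, while $\D(\pi')$ is of order $\varepsilon^{-2}$. The new trust region separates the two policies.

\subsection{Recovering the First-Order Theorem}
The surrogate $L$ ignores the effect of earlier actions on the current state. We can restore the effect of the last $m$ actions, for any $m\in\{0,1,\dots,\infty\}$. Put $w_t^\pi=\prod_{j=\max(1,t-m)}^{t-1}r_j^\pi$ and
\[
L_m(\pi)=\E_0\sum_{t<T}w_t^\pi A(S_t,\pi),\qquad
\D_m(\pi)=\E^+\sum_{t<T}\frac{(w_t^\pi)^2}{w_t^+}\,c_t^\pi,\qquad
\Gamma_m=\E^+\sum_{t<T}w_t^+\,\I(S_t).
\]

\begin{proposition}\label{prop:family}
If $\Gamma_m<\infty$, then $\pi_+$ maximizes $L_m(\pi)$ subject to $\D_m(\pi)\le\Gamma_m$, and $L_m(\pi_+)/\rho_0=\D_m(\pi_+)=\Gamma_m$. For $m=\infty$ we have $\Gamma_\infty=\Gamma<\infty$ and $\D_\infty=\D$, and $L_\infty(\pi)=\rho(\pi)-\rho_0$ whenever $\D(\pi)<\infty$.
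\end{proposition}

For $m=0$ all weights equal one, and we recover \eqref{eq:russo} together with the weighted action-influence identity \citep[Proposition~4.3]{russo}. For $m=\infty$ we obtain \eqref{eq:exact}. The formula $\D=\D_\infty$ also expresses the new constraint as an average over successful episodes, involving only action probabilities.

\subsection{Comparison with Other Trust Regions}
Problem \eqref{eq:exact} involves a choice of divergence and a choice of dynamics. Neither can be changed. By \emph{reference dynamics} we mean an initial distribution and transition rule, possibly history-dependent, that use only initial states and transitions possible in the real process.

\begin{proposition}\label{prop:rigid}
\begin{enumerate}
\item[(a)] Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Set $f(0)=f(0+)$ and $D_f(p\|q)=\sum_aq(a)f(p(a)/q(a))$. Suppose that in every three-armed bandit, $\pi_+$ maximizes $\rho$ over some ball $\{D_f(\pi\|\pi_0)\le r\}$. Then $D_f$ is a positive multiple of $\chi^2$.
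\item[(b)] Fix a finite MDP in which every episode has exactly $N$ actions. Suppose $\I(s)>0$ and $Q(s,\cdot)>0$ at every state where the last action is taken. Let $\widetilde P_\pi$ denote trajectory distributions under some reference dynamics. If $\pi_+$ maximizes $\rho$ over some ball $\{\chi^2(\widetilde P_\pi\|\widetilde P_{\pi_0})\le r\}$, then the reference initial distribution is $\mu^+$, and the first $N-1$ transitions follow $P^+$ at every reachable history.
\end{enumerate}
\end{proposition}

Part (b) holds for each such MDP separately. It leaves only the last transition free, and that transition does not affect the divergence. In particular, $\pi_+$ solves the $\chi^2$ problem under the \emph{real} dynamics of such an MDP only if they agree with the conditioned dynamics up to the last action.

\section{Success Conditioning and the Ordinary Trust Region}\label{sec:ordinary}
We now measure competitors by the ordinary divergence $\chi^2(P_\pi\|P_0)$. Exact optimality generally fails here, but a comparison with a universal constant survives. The relevant quantity is
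\[
\sigma^2=\E_0\sum_{t<T}A(S_t,A_t)^2=\sum_sd_0(s)V(s)^2\,\I(s),
\]
the part of the variance of $R$ that is due to the action draws.

\subsection{A Sharp Horizon-Free Bound}
\begin{definition}\label{def:kappa}
Let $y$ solve $y''+\frac3ry'+e^y=0$ on $(0,\infty)$ with $y(0)=y'(0)=0$. Set
\[
\kappa=\sup_{r>0}\tfrac14r^2e^{y(r)} .
\]
\end{definition}

Thus $4\kappa$ is the largest $\lambda$ for which the Gelfand equation $-\nabla^2u=\lambda e^u$ has a smooth radial solution on the unit ball of $\mathbb R^4$ with zero boundary values \citep{joseph}. Lemma~\ref{lem:ode} proves that $1<\kappa<5/4$ and gives a convergent series for $\kappa$. Summing the series numerically gives $\kappa\approx1.204$.

\begin{theorem}\label{thm:sharp}
In every MDP of Section~\ref{sec:model},
\begin{equation}\label{eq:variance}
\rho(\pi_+)-\rho_0\ \ge\ \sigma^2/\kappa ,
\end{equation}
and every policy with $\chi^2(P_\pi\|P_0)<\infty$ satisfies
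\begin{equation}\label{eq:compare}
\big(\rho(\pi)-\rho_0\big)^2\le\kappa\,\chi^2(P_\pi\|P_0)\,\big(\rho(\pi_+)-\rho_0\big).
\end{equation}
Both inequalities fail if $\kappa$ is replaced by a smaller positive constant. This is so even for finite MDPs with two actions, Markov competitors, and any prescribed $\rho_0\in(0,1)$.
\end{theorem}

Inequality \eqref{eq:variance} bounds the true gain using only the occupancy of the behavior policy. Compare it with $L(\pi_+)=\sum_sd_0(s)V(s)\I(s)$. Example~\ref{ex:failure} shows that no positive multiple of $L(\pi_+)$ is a general lower bound on $\Delta$. One more factor of $V(s)$ gives a lower bound at every horizon.

Inequality \eqref{eq:compare} and the bound $\sqrt{\kappa r\Delta}\le\Delta+\kappa r/4$ give the following.

\begin{corollary}\label{cor:penalty}
The policy $\pi_+$ succeeds at least as often as every policy with $\chi^2(P_\pi\|P_0)\le\Delta/\kappa$. Also,
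\[
\rho(\pi_+)\ \ge\ \sup_\pi\Big\{\rho(\pi)-\frac\kappa4\,\chi^2(P_\pi\|P_0)\Big\}.
\]
\end{corollary}

So if success conditioning gains little, then so does every policy within a moderate $\chi^2$ divergence of the behavior policy, however long the episodes are.

\subsection{Insight into the Constant}
With a single decision, $\Delta=\sum_s\mu(s)V(s)\I(s)\ge\sigma^2$, and the constant $1$ suffices. It no longer suffices with two decisions.

\begin{example}
With probability $1-p$, the behavior policy takes an action that succeeds at once. Its other action reaches a second state with probability $2/3$ and otherwise fails. At the second state it takes a winning action with probability $3/4$ and a losing action with probability $1/4$. Then
\[
\sigma^2=\frac{p(1-p)}4+\frac p8,\qquad\Delta=\frac p2-\frac p{6-3p},
\]
and $\sigma^2/\Delta\to9/8$ as $p\to0$.
\end{example}

Here $\pi_+$ steers away from a state at which it would have improved. The nearly extremal MDPs in Appendix~\ref{app:sharpness} repeat this effect along a long chain. The transition probabilities along the chain come from the differential equation of Definition~\ref{def:kappa}. The same equation yields a potential function which shows that no MDP does worse.

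\section{Related Literature}\label{sec:lit}
\subsection{Success Conditioning}
The closest work is \citet{russo}. We take from it the model, the notion of action-influence, and the idea of identifying $\pi_+$ through equality in the Cauchy--Schwarz inequality. Its Appendix~C derives $\Delta=\sum_sd_{\pi_+}(s)V(s)\I(s)$, where $d_{\pi_+}$ is the occupancy of $\pi_+$. After a change of measure this is the equality $\Delta/\rho_0=\Gamma$ in Theorem~\ref{thm:main}(a). We add the identification of this number as a divergence, optimality for the true objective, the uniqueness of the geometry, and Theorem~\ref{thm:sharp}.

The update is also known as reward-weighted regression. \citet{dayan} explain its monotonicity through expectation-maximization, and \citet{eysenbach} connect it to outcome-conditioned imitation. In our notation, the expectation-maximization bound is $\log(\rho(\pi_+)/\rho_0)\ge D_{\rm KL}(\nu_+\|\nu_0)$. Theorem~\ref{thm:main}(a) identifies the left side as the R\'enyi divergence of order two. \citet{strupl} relate improvement to the variance of the $Q$-values and prove that the iterated update converges. \citet{brun} give explicit iteration bounds. These convergence results concern many updates, whereas ours compare one update with competing policies.

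\subsection{Trust Regions and Control as Inference}
Linearized objectives go back to \citet{kakade} and \citet{schulman}. Objectives between the linearization and the true return are studied by \citet{tomczak} and \citet{tang}. \citet{metelli} control trajectory-level R\'enyi divergence under the real dynamics.

The conditioned dynamics are an instance of Doob's $h$-transform. They are familiar as the optimistic posterior dynamics of control as inference \citep{levine}, and they explain why return conditioning can mistake luck for skill \citep{paster}. Here they determine the trust region. The decomposition of a return into contributions from actions and from transitions, which underlies $\sigma^2$, appears in \citet{pan}.

\subsection{Sharp Martingale Inequalities}
Bounding a change in mean by a $\chi^2$ divergence is the argument of \citet{chapman}. The proof of \eqref{eq:variance} follows the method of \citet{burkholder}, in which a function with separate concavity properties certifies a sharp inequality. We are not aware of an earlier appearance of the particular function or inequality used here.

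\section{Limitations and Open Directions}\label{sec:limits}
Our results concern the exact policy $\pi_+$ and do not address estimation. Although $\Gamma$ is an average over successful episodes, it contains products of likelihood ratios, so its sample estimate may be noisy. The region in \eqref{eq:exact} depends on the reward through $V$, as the region in \eqref{eq:russo} does through $d_0^+$. Proposition~\ref{prop:rigid}(b) shows that trajectory $\chi^2$ balls cannot avoid this dependence.

Theorem~\ref{thm:sharp} compares $\pi_+$ with the policies in an ordinary ball, but does not assert that $\pi_+$ lies in that ball. Its sharpness is witnessed by competitors close to $\pi_0$, and we do not claim that the constants in Corollary~\ref{cor:penalty} are optimal. The best constant in \eqref{eq:variance} at each fixed horizon greater than one is also open.

\section*{Impact Statement}
This is a mathematical analysis of an existing training method. It introduces no new data or deployed system.

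\appendix
\section{Proofs}
\subsection{Expression for the Trajectory Divergence}
The first lemma is standard.

\begin{lemma}\label{lem:chain}
Under any reference dynamics, $W_t^\pi$ is a martingale with respect to $\widetilde P_{\pi_0}$, and
\[
\chi^2(\widetilde P_\pi\|\widetilde P_{\pi_0})
=\sum_{t\ge1}\widetilde\E_{\pi_0}\big[(W_t^\pi-W_{t-1}^\pi)^2\big]
=\widetilde\E_{\pi_0}\sum_{t<T}(W_{t-1}^\pi)^2c_t^\pi .
\]
If this is finite, then $W_t^\pi$ converges in $L^2$ to $d\widetilde P_\pi/d\widetilde P_{\pi_0}$.
\end{lemma}
\begin{proof}
The variable $W_t^\pi$ is the likelihood ratio of the trajectory up to $S_{t+1}$, so it is a martingale. On $\{t<T\}$, its increment has conditional variance $(W_{t-1}^\pi)^2c_t^\pi$ given $H_t$. Both sums therefore equal $\sup_t\widetilde\E_{\pi_0}[(W_t^\pi)^2]-1$. If this is finite, the martingale converges in $L^2$. Its limit is a density for events determined in finitely many steps, and hence for all events. Conversely, if a square-integrable density exists, the $W_t^\pi$ are its conditional expectations and are bounded in $L^2$.
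\end{proof}

\subsection{A Change of Measure}
For a finite history $h=(s_1,a_1,\dots,s_t)$, write $W^+(h)=\prod_{j<t}Q(s_j,a_j)/V(s_j)$. The last state of $h$ may be terminal.

\begin{lemma}\label{lem:factor}
For every policy $\pi$ and finite history $h$ ending at $s_t$,
\begin{equation}\label{eq:factor}
P_\pi(h)\,V(s_t)=\rho_0\,\nu_\pi(h)\,W^+(h).
\end{equation}
In particular,
\begin{equation}\label{eq:posterior}
\nu_+(h)=\nu_0(h)W^+(h)=P_0(h)V(s_t)/\rho_0,
\end{equation}
so $\nu_+=P_0(\cdot\,|R=1)$. If $s_t$ is non-terminal and $\nu_0(h)>0$, then $W^+(h)>0$.
\end{lemma}
\begin{proof}
An action with $Q=0$ leads to a failed terminal state under both dynamics, because $V>0$ at all other states. This proves the last claim. It also shows that both sides of \eqref{eq:factor} vanish if $h$ contains such an action. Otherwise, the right side is
\[
\mu(s_1)V(s_1)\prod_{j<t}\pi(a_j|h_j)\,\frac{P(s_{j+1}|s_j,a_j)V(s_{j+1})}{Q(s_j,a_j)}\,\frac{Q(s_j,a_j)}{V(s_j)},
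\]
where $h_j$ is the prefix ending at $s_j$. This telescopes to the left side. Taking $\pi=\pi_0$ gives \eqref{eq:posterior}, whose last expression is $P_0(h\,|R=1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Inner products and norms in this proof and the next are in $L^2(\nu_0)$. Write $Z_\pi=d\nu_\pi/d\nu_0$ when it exists. By Lemma~\ref{lem:factor}, $\nu_+$ is carried by the countable set of finite successful trajectories. Its density $Z_+$ equals $W^+(\tau)$ on that set and zero elsewhere. Summing \eqref{eq:factor} over the set gives, whenever $\nu_\pi\ll\nu_0$,
\[
\rho(\pi)=\rho_0\,\E_{\nu_0}[Z_\pi Z_+].
\]
For $\pi=\pi_+$ this reads $\rho(\pi_+)/\rho_0=1+\D(\pi_+)$. In particular, $Z_+\in L^2(\nu_0)$. Lemma~\ref{lem:chain} and \eqref{eq:posterior} give
\begin{equation}\label{eq:gamma}
\D(\pi_+)=\E_{\nu_0}\sum_{t<T}(W_{t-1}^+)^2\I(S_t)=\E^+\sum_{t<T}W_{t-1}^+\I(S_t)=\Gamma,
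\end{equation}
which proves (a).

Both densities have mean one, so for $\D(\pi)<\infty$,
\begin{equation}\label{eq:inner}
\frac{\rho(\pi)-\rho_0}{\rho_0}=\langle Z_\pi-1,Z_+-1\rangle
=\frac12\big(\D(\pi)+\Gamma-\|Z_\pi-Z_+\|^2\big).
\end{equation}
Subtracting this from (a) proves (b). If $\pi$ is feasible for \eqref{eq:exact}, both terms on the right of \eqref{eq:gap} are nonnegative. Hence $\pi_+$ is optimal, and every optimizer has $\nu_\pi=\nu_+$. An optimizer therefore agrees with $\pi_+$ at each non-terminal history of positive $\nu_+$-probability. By Lemma~\ref{lem:factor}, these are exactly the non-terminal histories of positive $P_{\pi_+}$-probability.

The bound in (c) is the Cauchy--Schwarz inequality applied to \eqref{eq:inner}. For $\lambda<1$, the stated mixture is the policy
\[
\pi(a|H_t)=\frac{(1-\lambda)\pi_0(a|S_t)+\lambda W_{t-1}^+\pi_+(a|S_t)}{1-\lambda+\lambda W_{t-1}^+},
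\]
and for $\lambda=1$ it is $\pi_+$. It has $Z_\pi-1=\lambda(Z_+-1)$. Thus $\D(\pi)=\lambda^2\Gamma$ and $\rho(\pi)=\rho_0(1+\lambda\Gamma)$. \qed

\subsection{Proof of Proposition~\ref{prop:family}}
On $\{t<T\}$, advantages have mean zero under $\pi_0$, so
\begin{equation}\label{eq:local}
\frac{A(S_t,\pi)}{V(S_t)}=\sum_a\pi_0(a|S_t)\Big(\frac{\pi(a|H_t)}{\pi_0(a|S_t)}-1\Big)\Big(\frac{\pi_+(a|S_t)}{\pi_0(a|S_t)}-1\Big).
\end{equation}
This has absolute value at most $\sqrt{c_t^\pi\I(S_t)}$ when $c_t^\pi$ is finite, and it equals $\I(S_t)$ when $\pi=\pi_+$. For $\D_m(\pi)<\infty$, \eqref{eq:posterior} and the Cauchy--Schwarz inequality give
\[
\frac{L_m(\pi)}{\rho_0}=\E^+\sum_{t<T}w_t^\pi\frac{A(S_t,\pi)}{V(S_t)}
\le\E^+\sum_{t<T}\sqrt{\frac{(w_t^\pi)^2c_t^\pi}{w_t^+}}\sqrt{w_t^+\I(S_t)}
\le\sqrt{\D_m(\pi)\,\Gamma_m}.
\]
The same bounds show that the sums converge absolutely. For $\pi=\pi_+$, both $L_m(\pi)/\rho_0$ and $\D_m(\pi)$ equal $\Gamma_m$. This proves optimality and the identity.

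For $m=\infty$ we have $w_t^\pi=W_{t-1}^\pi$, so $\Gamma_\infty=\Gamma$. Lemmas~\ref{lem:chain} and~\ref{lem:factor} give $\D_\infty=\D$. Finally, orthogonality of martingale increments, \eqref{eq:local} and \eqref{eq:posterior} give
\[
\langle Z_\pi-1,Z_+-1\rangle=\E_{\nu_0}\sum_{t<T}W_{t-1}^\pi W_{t-1}^+\frac{A(S_t,\pi)}{V(S_t)}=\frac{L_\infty(\pi)}{\rho_0}.
\]
Comparing with \eqref{eq:inner} finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:rigid}}
\emph{Part (a).} Fix points $0<x_1<1<x_2$ at which $f$ is differentiable. Let $x_3>0$ be any other such point. There is a strictly positive distribution $\pi_0$ on three arms with $\sum_i\pi_0(i)x_i=1$. Let arm $i$ succeed with probability $x_i/\max_jx_j$. Then $\pi_+(i)=\pi_0(i)x_i>0$.

Suppose the vectors $(1,1,1)$, $(x_i)_i$ and $(f'(x_i))_i$ are linearly independent. Then some $z\in\mathbb R^3$ satisfies
\[
\sum_iz_i=0,\qquad\sum_iz_ix_i>0,\qquad\sum_iz_if'(x_i)<0.
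\]
For small $\varepsilon>0$, the policy $\pi_++\varepsilon z$ has higher success probability and smaller divergence than $\pi_+$. This contradicts optimality.

Hence $(x_3,f'(x_3))$ lies on the line through $(x_1,f'(x_1))$ and $(x_2,f'(x_2))$. So $f'$ agrees almost everywhere with an affine function. A convex function is locally absolutely continuous, and therefore $f(x)=\alpha(x-1)^2+\beta(x-1)$ with $\alpha\ge0$. This gives $D_f=\alpha\chi^2$. If $\alpha=0$, every nonempty ball contains the policy that always pulls the best arm, and that policy beats $\pi_+$. Thus $\alpha>0$.

\emph{Part (b).} Let $h$ range over the histories $(s_1,a_1,\dots,s_N)$ with $P_0(h)>0$. Put $\gamma_h=W^+(h)^2\I(s_N)>0$. Let $\pi^\theta$ follow $\pi_+$ before the last action, and set
\[
\pi^\theta(a|h)=\pi_0(a|s_N)\big(1+\theta_hA(s_N,a)/V(s_N)\big).
\]
Since $Q(s_N,\cdot)>0$, this is a policy for all $\theta$ near $(1,\dots,1)$, and at that point it equals $\pi_+$. Its success probability from $h$ is $V(s_N)(1+\theta_h\I(s_N))$. By \eqref{eq:factor}, \eqref{eq:posterior} and Lemma~\ref{lem:chain},
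\[
\rho(\pi^\theta)=C_1+\rho_0\sum_h\nu_0(h)\gamma_h\theta_h,\qquad
\chi^2(\widetilde P_{\pi^\theta}\|\widetilde P_{\pi_0})=C_2+\sum_h\widetilde P_{\pi_0}(h)\gamma_h\theta_h^2,
\]
where $C_1$ and $C_2$ do not depend on $\theta$.

Both $\nu_0$ and $\widetilde P_{\pi_0}$ are probability distributions on these histories. If they differ, the two gradients at $\theta=(1,\dots,1)$ are linearly independent. A small perturbation then raises $\rho$ and lowers the divergence, contradicting optimality. So the distributions agree. Their initial marginals and conditional transition probabilities must then agree as well. \qed

\subsection{The Constant $\kappa$}
\begin{lemma}\label{lem:ode}
We have $1<\kappa<5/4$. There is a continuous increasing bijection $\varphi:[0,\kappa]\to[0,1]$, smooth on $(0,\kappa)$, such that
\begin{equation}\label{eq:ode}
(1-\varphi(k))\,\varphi'(k)=1-\varphi(k)/k\qquad(0<k<\kappa).
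\end{equation}
\end{lemma}
\begin{proof}
Near zero, the regular solution in Definition~\ref{def:kappa} is an analytic function of $r^2$, with $y=-r^2/8+O(r^4)$. The equation $(r^3y')'=-r^3e^y$ gives $y\le0$ and $|y'|\le r/4$, so the solution exists for all $r>0$. Put $k=r^2e^y/4$ and $v=-ry'/2$. With dots denoting derivatives in $t=2\log r$,
\[
\dot k=k(1-v),\qquad\dot v=k-v .
\]
As $r\to0$, $k\sim r^2/4$ and $v\sim r^2/8$. Let $t_*\le\infty$ be the first time at which $v=1$. Before $t_*$ we have $\dot k>0$ and $\frac d{dt}\big(e^t(k-v)\big)=e^tk(1-v)>0$. Hence $k>v$ and $\dot v>0$ before $t_*$, and also at $t_*$ if it is finite.

Suppose $t_*=\infty$. Then $k$ and $v$ increase to limits. Since $v$ is bounded, the second equation forces these limits to be equal. The first equation then forces them to equal $1$. The function $z=(k-v)/(1-v)$ satisfies $\dot z=k-z+z^2$. Eventually $\dot z\ge(z-\frac12)^2+\frac14$, so $z$ blows up in finite time, a contradiction. Thus $t_*<\infty$ and $k(t_*)>1$.

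The function $\frac12(1-v)^2+k-\log k$ has derivative $-(1-v)^2\le0$. For $t\ge t_*$ it follows that $k-\log k\le k(t_*)-\log k(t_*)$, and so $k\le k(t_*)$. Therefore $\kappa=k(t_*)>1$. Expressing $v$ as a function of $k$ for $t\le t_*$ defines $\varphi$ and gives \eqref{eq:ode}.

For the upper bound, consider the inverse function $k(v)$. It is analytic at $0$, because $k$ and $v$ are analytic in $r^2$ and $v\sim r^2/8$. It is analytic at each point of $(0,1]$ because $\dot v>0$ there. Substitute $k(v)=\sum_{n\ge1}a_nv^n$, with $a_1=2$, into $(k-v)k'=k(1-v)$. This gives $a_2=-2/3$, $a_3=-1/18$, and
\[
a_n=\Big(\frac23-\frac1{n+1}\Big)a_{n-1}-\frac12\sum_{\substack{i+j=n+1\\ i,j\ge3}}a_ia_j\qquad(n\ge4).
\]
By induction, $a_n<0$ for all $n\ge2$. Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Applied to $2v-k(v)$, it shows that the radius exceeds $1$. Hence
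\[
\kappa=\sum_{n\ge1}a_n<2-\frac23-\frac1{18}-\frac7{270}-\frac{47}{3240}<\frac54 .\qedhere
\]
\end{proof}

\subsection{The Potential Function}
Extend $\varphi$ by $\varphi(k)=1$ for $k\ge\kappa$. The function $b(k)=k\varphi(k)$ is a continuous increasing bijection of $[0,\infty)$. Let $g$ be its inverse, so that $x<g(x)<\kappa$ for $0<x<\kappa$. For $k>0$ and $0\le x\le k$, define
\[
\Phi(x,k)=\int_x^k\frac{\max\{x-b(u),0\}^2}{u^2}\,du .
\]

\begin{lemma}\label{lem:potential}
\begin{enumerate}
\item[(i)] $0\le\Phi(x,k)\le x$. Also $\Phi(x,k)=0$ if $x=k$ or $x\ge\kappa$, and $\Phi(x,k)>0$ if $0<x<\min(k,\kappa)$.
\item[(ii)] $\Phi(x,k)$ is nondecreasing and concave in $k$.
\item[(iii)] $F_k(x)=\Phi(x,k)+(1/k-1)x^2$ is concave on $[0,k]$ and affine on $[b(k),k]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integrand is at most $x^2/u^2$. It vanishes identically if $x\ge\kappa$, and it is positive near $u=x$ if $0<x<\kappa$. This proves (i). The derivative $\partial_k\Phi=\max\{x/k-\varphi(k),0\}^2$ is nonnegative and nonincreasing in $k$, which proves (ii).

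For (iii), $\Phi(\cdot,k)$ is continuous on $[0,k]$ and continuously differentiable on $(0,k)$, with
\[
\partial_x\Phi=-(1-\varphi(x))^2+2\int_x^k\frac{\max\{x-b(u),0\}}{u^2}\,du .
\]
For $0<x<\min(k,\kappa)$, differentiate again and use \eqref{eq:ode}:
\[
\partial_x^2\Phi=2\Big(1-\frac{\varphi(x)}x\Big)-\frac{2(1-\varphi(x))}x+2\int_x^{\min(k,g(x))}\frac{du}{u^2}
=2-\frac2{\min(k,g(x))}.
\]
Thus $F_k''(x)=2/k-2/\min(k,g(x))\le0$, with equality when $x\ge b(k)$. For $\kappa<x<k$ we have $F_k''(x)=2(1/k-1)<0$, since $\kappa>1$. If $k>\kappa$, then $F_k'$ is continuous at $\kappa$, so concavity holds on all of $[0,k]$. Finally, if $k\ge\kappa$, the interval $[b(k),k]$ is a single point.
\end{proof}

\subsection{Proof of the Inequalities in Theorem~\ref{thm:sharp}}
\emph{Inequality \eqref{eq:variance}.} Theorem~\ref{thm:main}(a), \eqref{eq:gamma} and \eqref{eq:posterior} express both quantities under $\nu_0$:
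\begin{equation}\label{eq:both}
\frac\Delta{\rho_0}=\E_{\nu_0}\sum_{t<T}(W_{t-1}^+)^2\I(S_t),\qquad
\frac{\sigma^2}{\rho_0}=\E_{\nu_0}\sum_{t<T}W_{t-1}^+V(S_t)\I(S_t).
\end{equation}
Put $X_t=\kappa W_{t-1}^+$. On $\{t<T\}$, let $K_t=X_t/V(S_t)$, so that $0<X_t\le K_t$ almost surely, and let $U_t=\Phi(X_t,K_t)$. On $\{t\ge T\}$, let $U_t=0$. By Lemma~\ref{lem:potential}(i), $0\le U_t\le X_t$ and $U_1=0$.

Work on $\{t<T\}$. There $X_{t+1}=K_tQ(S_t,A_t)\in[0,K_t]$. We first average over the transition. If $Q(S_t,A_t)>0$, then $V(S_{t+1})>0$ almost surely. The variable $K'=X_{t+1}/V(S_{t+1})\ge X_{t+1}$ satisfies
\[
\E_{\nu_0}[K'\,|H_t,A_t]=K_t\sum_{s':V(s')>0}P(s'|S_t,A_t)\le K_t .
\]
Since $U_{t+1}\le\Phi(X_{t+1},K')$, Lemma~\ref{lem:potential}(ii) and Jensen's inequality give
\[
\E_{\nu_0}[U_{t+1}\,|H_t,A_t]\le\Phi(X_{t+1},K_t).
\]
This also holds if $Q(S_t,A_t)=0$, because both sides then vanish.

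We next average over the action. Given $H_t$, the variable $X_{t+1}$ has mean $X_t$ and variance $X_t^2\I(S_t)$. Jensen's inequality for the concave function $F_{K_t}$ gives
\[
\E_{\nu_0}[U_{t+1}\,|H_t]+\frac{X_t^2\I(S_t)}{K_t}\le U_t+X_t^2\I(S_t).
\]
Take expectations on $\{t<T\}$ and sum over $t\le n$. The $U_t$ are integrable and telescope. Using $U_1=0$ and $U_{n+1}\ge0$, and letting $n\to\infty$, we obtain
\[
\E_{\nu_0}\sum_{t<T}X_tV(S_t)\I(S_t)\le\E_{\nu_0}\sum_{t<T}X_t^2\I(S_t).
\]
By \eqref{eq:both}, this says $\kappa\sigma^2\le\kappa^2\Delta$.

\emph{Inequality \eqref{eq:compare}.} Apply Lemma~\ref{lem:chain} under the real dynamics, and write $\xi_t=W_t^\pi-W_{t-1}^\pi$. This increment vanishes for $t\ge T$. On $\{t<T\}$ it is a function of $(H_t,A_t)$ with mean zero given $H_t$, and $\E_0[R\,|H_t,A_t]=Q(S_t,A_t)$. Convergence in $L^2$ therefore gives
\begin{equation}\label{eq:real}
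\rho(\pi)-\rho_0=\sum_t\E_0[\xi_tR]=\sum_t\E_0\big[\xi_tA(S_t,A_t)\one\{t<T\}\big].
\end{equation}
By the Cauchy--Schwarz inequality, $(\rho(\pi)-\rho_0)^2\le\chi^2(P_\pi\|P_0)\,\sigma^2$. Now apply \eqref{eq:variance}. \qed

\subsection{Proof of Sharpness in Theorem~\ref{thm:sharp}}\label{app:sharpness}
Fix $c\in(0,\kappa)$. We first construct an MDP with $\sigma^2>c\Delta$.

\emph{The chain.} Let $\beta=\Phi(c,g(c))>0$, and fix $0<\delta<\min(c,\beta/2)$. Take an evenly spaced grid $c=x_1>\dots>x_{n+1}=\delta$ with spacing $\eta$. Put $k_i=g(x_{i+1})$ for $0\le i\le n$. Choose $n$ so large that
\[
\eta<\min_{x\in[\delta,c]}\big(g(x)-x\big)\qquad\text{and}\qquad\kappa\eta^2/\delta^2<\beta/2 .
\]
Then $\kappa>k_0>\dots>k_n>\delta$, and $x_i<k_i$ for $1\le i\le n$.

The non-terminal states are $s_1,\dots,s_n$, and the episode starts at $s_1$. The action \emph{stop} succeeds at once. For $i<n$, the action \emph{go} leads from $s_i$ to $s_{i+1}$ with probability $k_{i+1}/k_i$ and otherwise fails. At $s_n$, it succeeds with probability $\delta/k_n$ and otherwise fails. The behavior policy chooses \emph{go} at $s_i$ with probability
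\[
q_i=\frac{k_i-x_i}{k_i-x_{i+1}}\in(0,1),\qquad\text{so that}\qquad x_i=q_ix_{i+1}+(1-q_i)k_i .
\]
Backward induction gives $Q(s_i,\text{go})=x_{i+1}/k_i$ and $V(s_i)=x_i/k_i$.

\emph{The gain.} Under $\nu_0$, state $s_i$ is reached with probability $p_i=\prod_{j<i}q_j$, and on arrival $W_{i-1}^+=x_i/c$. Let $\omega_i=x_i^2\I(s_i)$. This is the variance of a variable that equals $x_{i+1}$ with probability $q_i$ and $k_i$ otherwise. By \eqref{eq:both},
\[
\sigma^2-c\Delta=\frac{\rho_0}c\sum_{i=1}^np_i\Big(\frac1{k_i}-1\Big)\omega_i .
\]
Since $b(k_i)=x_{i+1}$, the function $F_{k_i}$ is affine on $[x_{i+1},k_i]$. Together with $\Phi(k_i,k_i)=0$, this gives
\[
(1/k_i-1)\,\omega_i=\Phi(x_i,k_i)-q_i\Phi(x_{i+1},k_i).
\]
For $u\in[k_i,k_{i-1}]$ we have $0\le x_i-b(u)\le\eta$ and $u\ge\delta$. Hence
\[
\Phi(x_i,k_i)\ge\Phi(x_i,k_{i-1})-(k_{i-1}-k_i)\,\eta^2/\delta^2 .
\]
Combine the last two displays, multiply by $p_i\le1$, and sum. With $p_{n+1}=p_nq_n$, the terms telescope to give
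\[
\sum_{i=1}^np_i\Big(\frac1{k_i}-1\Big)\omega_i
\ge\Phi(c,k_0)-p_{n+1}\Phi(\delta,k_n)-\frac{\kappa\eta^2}{\delta^2}
\ge\beta-\delta-\frac{\kappa\eta^2}{\delta^2}>0 .
\]
So $\sigma^2>c\Delta$, and \eqref{eq:variance} fails with $c$ in place of $\kappa$.

\emph{Prescribing $\rho_0$.} Prepend a state with a single action. It leads to $s_1$ with a small probability $p$, and otherwise ends the episode with an adjustable probability of success. This produces any desired $\rho_0\in(0,1)$, and it multiplies both $\sigma^2$ and $\Delta$ by $p$.

\emph{The competitor.} Fix $0<\varepsilon<1/n$, and define recursively
\[
\pi(a|H_t)=\pi_0(a|S_t)\Big(1+\frac{\varepsilon A(S_t,a)}{W_{t-1}^\pi}\Big),
\qquad\text{so that}\qquad
W_t^\pi=1+\varepsilon\sum_{j\le t,\ j<T}A(S_j,A_j).
\]
An episode has at most $n$ nonzero advantages, each of absolute value at most one. The displayed probabilities are therefore positive, and they sum to one because advantages have mean zero. Each non-terminal state is reached by a unique history, so $\pi$ is Markov. Lemma~\ref{lem:chain} and \eqref{eq:real} give $\chi^2(P_\pi\|P_0)=\varepsilon^2\sigma^2$ and $\rho(\pi)-\rho_0=\varepsilon\sigma^2$. Thus
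\[
\big(\rho(\pi)-\rho_0\big)^2=\chi^2(P_\pi\|P_0)\,\sigma^2>c\,\chi^2(P_\pi\|P_0)\,\Delta,
\]
and \eqref{eq:compare} also fails with $c$ in place of $\kappa$. \qed

\end{document}
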